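# Contrastive Learning Using Optimally Few Background Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning seeks the mixture components that are present in a foreground data set and absent from a background data set. For topic models, Zou, Hsu, Parkes and Adams recover these components from exact moments, provided that all foreground and background topics are linearly independent. This paper gives a finite-sample guarantee that allows a background with any number of topics, and determines how the required amount of background data grows with the vocabulary size $D$. If the background has rank $r$, the answer is $\Theta(D^{1-1/\max\{2r,\,4r-5\}})$ documents. If the rank is unrestricted, it is $\Theta(D/\log D)$. Neither quantity depends on the target accuracy, and both are too small to learn even one background topic. The matching lower bounds hold for every fixed document length, with linearly independent topics and a known foreground.

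## 1 Introduction

A topic model fitted to a specialized corpus often spends its capacity on themes that the analyst already knows. In notes from an oncology clinic, for example, topics about scheduling and billing appear beside topics about treatment. Notes from other clinics can show which themes are generic. Zou, Hsu, Parkes and Adams [1] formalized this use of a *background* corpus to isolate the structure specific to a *foreground* corpus. They subtract a multiple of the background moments from the foreground moments, and decompose the difference with a generalized tensor power method.

Much of the appeal of this idea is that the background should not have to be learned. The guarantee in [1] captures this only in part. It assumes exact moments and linear independence of all topics, and these assumptions also suffice to recover the whole background. For sampled backgrounds, [1, Section 5.1] argues that the sample size need not grow with the target accuracy, assuming that foreground-specific topics share no words with other topics. The bound indicated there for one background topic $\mu$ is $O(1/\|\mu\|^6)$, which has order $D^3$ when $\mu$ is spread over $D$ words. This leaves a basic question: *How much background data does it take to tell which foreground topics are new?*

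**Our contributions.** We give a polynomial-time estimator of the foreground-specific model that uses $o(D)$ background documents. Topics may overlap, and the background need not be linearly independent, finite, or identifiable. We then prove that the dependence of the background sample size on $D$ is optimal up to constant factors, for every fixed rank and for unrestricted rank.

## 2 Contrastive learning with a general background

A topic is a probability vector in $\mathbb R^D$. A document is generated by choosing a topic and drawing $L$ independent words from it, where $L\ge3$ is fixed.

- The foreground has $K$ linearly independent topics $\{\mu_t\}_{t\in A\cup B}$ with weights $w_t>0$. Those in $A$ are *specific* and those in $B$ are *shared*. The partition is unknown, and either part may be empty. Let $\sigma$ be the $K$-th largest eigenvalue of $\sum_t w_t\mu_t\mu_t^\top$.
- The background draws its topics from an arbitrary probability measure $Q$. Let $\mathcal S$ be the linear span of the support of $Q$. We call $\dim\mathcal S$ the *rank* of the background.

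The goal is to estimate $\{(\mu_t,w_t)\}_{t\in A}$. With finite samples, the two kinds of topic must differ by a margin.

**Condition 1.** *For given $\beta,\Delta\in(0,1)$, every $t\in B$ has $Q(\{\mu_t\})\ge\beta$, and every $t\in A$ has $\|\mu_t-y\|_1\ge\Delta$ for all $y\in\mathcal S$.*

Every instance of the topic model in [1] satisfies this condition for some $\beta$ and $\Delta$. Linear independence gives $\Delta>0$, and the contrast parameter $\gamma$ of [1] guarantees $Q(\{\mu_t\})\ge w_t/\gamma$ on $B$.

Later work has treated signed mixtures [3], contrastive principal components [4], contrastive independent components [5], and contrastive non-negative factorization [6]. The tensor method of [5] has an error analysis, but it begins by decomposing the background. We know of no guarantee in this line of work for a background sample of size $o(D)$.

The closest sample-size results come from distribution testing. For a background of rank one, our problem is essentially identity testing, where the rate $\sqrt D$ is classical [7, 8]. Aliakbarpour, Kumar and Rubinfeld [9] test whether a distribution is a mixture of a known component and noise. Their upper bounds need the noise to be known, separately sampled, or piecewise constant. For arbitrary noise they prove an $\Omega(D/\log D)$ lower bound. That bound concerns single-word samples, so it does not account for the information in word co-occurrences.

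## 3 Contrastive topic modeling from samples

The foreground alone determines the candidate topics, so the background only has to supply one bit about each. Algorithm 1 separates these two tasks. Its first step is standard [2], and its second uses the test of Section 4.

**Algorithm 1** Contrastive estimator

> **input** Foreground and background documents; $K,\beta,\Delta$; rank bound $r\in\{1,2,\dots,\infty\}$; failure probability $\eta$.
> 1. Estimate all $K$ pairs $(\mu_t,w_t)$ from the foreground by whitening and the robust tensor power method.
> 2. For each estimate $\hat\mu_t$, run Algorithm 2 on $O(\log(2K/\eta))$ disjoint blocks of background documents. The same blocks serve for every $t$.
> 3. Return the pairs $(\hat\mu_t,\hat w_t)$ that a majority of runs declare specific.

Define
$$\kappa_r:=\max\{2r,\,4r-5\},\qquad n_r(D):=D^{1-1/\kappa_r}\quad(r<\infty),\qquad n_\infty(D):=D/\log D .$$

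| Background rank | 1 | 2 | 3 | 4 | 5 | unrestricted |
|---|---|---|---|---|---|---|
| $n_r(D)$ | $D^{1/2}$ | $D^{3/4}$ | $D^{6/7}$ | $D^{10/11}$ | $D^{14/15}$ | $D/\log D$ |

**Theorem 1 (Recovery).** *Assume Condition 1, a background of rank at most $r\le\infty$, and $D\ge D_0(\beta,\Delta,r)$. Let $0<\varepsilon\le\Delta/10$ and $0<\eta\le1/2$. Given*
$$O\big(\sigma^{-3}(K^2+D/\varepsilon^2)\log(1/\eta)\big)\ \text{ foreground documents}$$
*and*
$$C(\beta,\Delta,r)\,n_r(D)\log(2K/\eta)\ \text{ background documents},$$
*Algorithm 1 runs in polynomial time and, with probability at least $1-\eta$, returns exactly $|A|$ pairs. They can be indexed by $A$ so that $\|\hat\mu_t-\mu_t\|_1\le\varepsilon$ and $|\hat w_t-w_t|\le\varepsilon$. For $r=\infty$ one can take $C=O(1/(\beta\Delta^2))$.*

A vocabulary smaller than $D_0$ can be padded with unused words.

**Theorem 2 (Optimality).** *Fix $L$. Suppose that $K=1$, that the foreground topic is given exactly, and that the distinct topics of the two corpora are linearly independent. Consider any procedure that determines $A$ with probability at least $2/3$ under Condition 1. The following hold for all large $D$.*

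*(a) For any $\beta\le1/2$ and $\Delta<1$, if the rank is unrestricted, the procedure needs at least $c(L,\Delta)\,D/(\beta\log D)$ background documents.*

*(b) For every finite $r$ there are $\beta,\Delta,c>0$, depending only on $r$ and $L$, such that the procedure needs at least $c\,n_r(D)$ documents from backgrounds with $r$ topics.*

Theorem 1 is proved in Appendix B, and Theorem 2 in Appendices C–E.

## 4 The background test

Let $u$ be a foreground topic and let $M:=\int\mu\mu^\top dQ(\mu)$. Consider $p(M)u$ for a polynomial $p$ with $p(0)=1$. If $u$ is specific, this vector lies in $u+\mathcal S$ and cannot be small. If $u$ is shared, then $M\succeq\beta uu^\top$, and a suitable $p$ makes it small. The squared norm depends only on the scalars $u^\top M^ju$, which are much easier to estimate than $M$.

Kong and Valiant [10] combined unbiased estimates of such scalars with polynomial approximation, in order to estimate the noise level in regression from sublinear data. We adopt their strategy. Their analysis assumes a bounded covariance, whereas here the spectrum of $M$ is unknown and may span many scales. We therefore select the polynomial from the data, using a penalty that tracks the noise in each moment.

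### 4.1 Moment estimates

We use the splitting device of Diakonikolas and Kane [8]. To *split* a word into $k$ copies is to replace each of its occurrences, independently, by a uniformly random copy. On vectors, this divides one entry equally among the copies. This linear map preserves the $\ell_1$ norm and does not increase the $\ell_2$ norm. In particular, it preserves the rank and Condition 1.

**Algorithm 2** Background test

> **input** Probability vector $v\in\mathbb R^D$; background documents; margin $\Delta$; parameters $n,N,s$.
> 1. Split each word $x$ into $1+\lfloor Dv_x\rfloor$ copies.
> 2. Draw $\mathrm{Poi}(n)$ documents. Split each current word $x$ into $k_x$ copies, where $k_x-1$ is the number of these documents that begin with $x$. Let $f$ be the image of $Dv$ after both splits.
> 3. Set $J:=2N$ and draw $J$ fresh batches of $\mathrm{Poi}(n/J)$ documents. Let $\hat G_i(x,y)$ be $J$ times the number of documents in batch $i$ that begin with $(x,y)$.
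> 4. Set $X_0:=\|f\|_2^2$ and $X_j:=f^\top\hat G_1\cdots\hat G_jf$ for $1\le j\le J$. Set $\pi_a:=(N+1)s^{2a}(\sqrt{X_{2a}}+s^{2a})$ for $0\le a\le N$.
> 5. Define $R(p):=\sum_{a,b=0}^Np_ap_bX_{a+b}+\sum_{a=0}^N\pi_ap_a^2$. Declare *specific* if $\inf_{p_0=1}R(p)>\Delta^2D/10$, and *shared* otherwise.

Throughout, $D$ is the original vocabulary size. Step 1 leaves at most $2D$ words and ensures $0\le f\le1$, so $\|f\|_2^2\le\|f\|_1=D$. Let $G$ be $n$ times the background second-moment matrix after both splits. It is positive semidefinite, and its entries are non-negative with sum $n$. Put $m_j:=f^\top G^jf$.

**Proposition 1.** *Fix the splits, and suppose that the row sums of $G$ are at most $\Lambda$. Then $\mathbb EX_j=m_j$ and $\operatorname{Var}X_j\le(\Lambda+J)^jm_j$.*

For finite $r$, take $N=r$, a large constant $s=s(r)$, and $n=C_0n_r(D)$ with a large constant $C_0=C_0(\beta,\Delta,r)$. For $r=\infty$, take
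$$N=\lfloor(\log D)/40\rfloor,\qquad s^2=3200\log D,\qquad n=10^6D/(\beta\Delta^2\log D).$$

**Proposition 2.** *Under the assumptions of Theorem 1, let $u$ be a foreground topic and let $\|v-u\|_2\le\Delta/(10\sqrt D)$. With probability at least $0.9$, Algorithm 2 uses at most $4n$ documents and classifies $u$ correctly.*

Both propositions are proved in Appendix A.

### 4.2 Computational cost

The test reads two words from each background document. It computes all the $X_j$ with $2N$ sparse vector–matrix products, and then minimizes a quadratic in $N$ variables. For large $D$, one run takes $O(D\log D)$ arithmetic operations.

## 5 Limits of sparse background sampling

View a corpus as a bipartite multigraph in which each document is joined to its $L$ words. When the corpus is small and the names of words carry no information, a learner sees only the shapes of the connected components.

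**Unrestricted rank.** We imitate the uniform topic by many rare topics with small supports. Together they miss most of the vocabulary, so their span is far from the uniform topic. We choose their weights by the Chebyshev moment matching that Wu and Yang [11] used for support-size estimation. A second extrapolation, in the sizes of their supports, cancels the evidence left by repeated words within documents.

**Fixed rank.** We match the frequencies of all small trees. A *pattern* with $\ell$ topics consists of a distribution $\rho$ with full support on a finite set of word types, positive weights $w_1,\dots,w_\ell$ summing to one, and functions $W_1,\dots,W_\ell$ of the type with $\mathbb E_\rho W_t=1$. For a document–word forest $F$, define
$$h(F):=\mathbb E\prod_{(d,x)\in E(F)}W_{t_d}(\omega_x),$$
where the topics $t_d\sim w$ and types $\omega_x\sim\rho$ are independent.

**Proposition 3.** *For every $\ell\ge1$ there are patterns $0$ and $1$, each with $\ell$ topics and $1/2\le W_t\le3/2$, such that:*

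1. *in pattern $0$, $W_1\equiv1$ and $W_1,\dots,W_\ell$ are linearly independent;*
2. *in pattern $1$, the functions $1,W_1,\dots,W_\ell$ are linearly independent;*
3. *$h_0(F)=h_1(F)$ for every forest with at most $2\ell-1$ documents.*

The proof, in Appendix D, discretizes one continuous model by two quadrature rules. The continuous model has conditional expectations that map polynomials to polynomials, a structure familiar from the work of Diaconis, Khare and Saloff-Coste [12].

Proposition 3 explains the two terms in $\kappa_r$. Among $\delta D$ documents, there are about $D\delta^{2\ell}$ trees with $2\ell$ documents. With $\ell=r$, these first appear when $\delta\approx D^{-1/(2r)}$. Alternatively, one topic can be spent on frequent words that mask the others, as in lower bounds for closeness testing [13]. The mask adds fluctuations of order $\sqrt{\delta D}$ to each tree count. With $\ell=r-1$, the difference then stays hidden until $\delta\approx D^{-1/(4r-5)}$. Appendix E makes this argument rigorous.

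## 6 Discussion

The foreground-specific topics can be recovered from a background sample that is too small to learn the background, and Theorems 1 and 2 give the exact order of that sample in $D$. We have not optimized the foreground sample size, the constants, or the dependence on $\Delta$ and $K$. The margins in Theorem 2(b) depend on $r$. It remains open how the sample size behaves when the rank grows slowly with $D$ and the margins stay fixed.

## A Analysis of the background test

*Proof of Proposition 1.* The matrices $\hat G_i$ are independent with mean $G$, so $\mathbb EX_j=m_j$. Their entries are independent scaled Poisson variables, which gives
$$\mathbb EX_j^2=\sum_{x,y}f_{x_0}f_{x_j}f_{y_0}f_{y_j}\prod_{i=1}^jG_{x_{i-1}x_i}\Big(G_{y_{i-1}y_i}+J\,\mathbf 1\{(y_{i-1},y_i)=(x_{i-1},x_i)\}\Big),\tag{1}$$
where $x$ and $y$ range over sequences of $j+1$ words. Expand the product, and let $S$ be the set of positions at which the indicator is chosen. The term $S=\emptyset$ equals $m_j^2$.

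For $S\ne\emptyset$, fix $x$ and bound $f_{y_0}f_{y_j}$ by one. Some coordinate of $y$ is determined by $x$, and we sum over the others along the path in both directions. A step in $S$ contributes at most $J$, and any other step contributes at most $\Lambda$. The term is therefore at most $J^{|S|}\Lambda^{j-|S|}m_j$. Summing over $S$ completes the proof. □

*Proof of Proposition 2.* For large $D$ we have $n\le D$. With probability $1-o(1)$, at most $4n$ documents are used and the final vocabulary has at most $4D$ words. We first show that, with probability at least $0.95$,
$$|X_j-m_j|\le s^j\sqrt{m_j}\qquad(0\le j\le2N),\tag{2}$$
and also
$$\|G\|\le\Lambda:=16\log D\quad\text{if }r=\infty,\qquad m_j\le C_rn\ \ (1\le j\le2r)\quad\text{if }r<\infty.\tag{3}$$
Here $C_r$ denotes constants that depend only on $r$. Let $q_x$ be the background probability of word $x$ after the first split. Then $k_x-1\sim\mathrm{Poi}(nq_x)$, and each copy of $x$ has row sum $nq_x/k_x$ in $G$.

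**Concentration for unrestricted rank.** If $nq_x\le\Lambda$, this row sum is at most $\Lambda$. Otherwise it is at most $2$, except with probability $e^{-nq_x/8}\le D^{-2}$. So all row sums are at most $\Lambda$ with probability $1-O(1/D)$, which gives (3). Since $J\le\Lambda$ and $s^2=200\Lambda$, Proposition 1 and Chebyshev's inequality bound the conditional failure probability of (2) by $\sum_{j\ge1}100^{-j}$.

**Concentration for finite rank.** Fix $1\le j\le2r$. As functions of the vector $k$, both $m_j$ and $\operatorname{Var}(X_j\mid k)$ are polynomials in the $1/k_x$ with non-negative coefficients and degree at most $d:=8r+4$. Indeed, $m_j$ and each term in the expansion of (1) are sums over assignments of words to the vertices of a graph, either a path or two paths glued along $S$. A vertex assigned to a copy of $x$ has $k_x$ choices, and receives at least one factor $1/k_x$ from its incident edges.

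Put $\bar k_x:=1+\lfloor nq_x\rfloor$. For $Z\sim\mathrm{Poi}(a)$ we have
$$\mathbb E(1+Z)^d=O_d((1+a)^d),\qquad\mathbb E\prod_{i=1}^d(Z+i)^{-1}\le\min\{1,a^{-d}\}.$$
Hence $\mathbb E(k_x/\bar k_x)^{\pm d}\le C_r$. For a nonzero polynomial $\Phi$ as above, $\Phi(k)/\Phi(\bar k)$ is a convex combination of monomials in the $\bar k_x/k_x$. By Jensen's inequality, its reciprocal is at most the same combination of the reciprocal monomials. Hölder's inequality then bounds the expectations of the ratio and its reciprocal by $C_r$.

By Markov's inequality, with probability $0.99$ all these polynomials are within a factor $C_r$ of their values at $\bar k$. At $\bar k$ the row sums are at most one, so $m_j\le n$ and, by Proposition 1, $\operatorname{Var}X_j\le C_rm_j$. At $k$ we therefore have $m_j\le C_rn$ and $\operatorname{Var}(X_j\mid k)\le C_rm_j$. This gives (3), and Chebyshev's inequality gives (2) once $s(r)$ is large.

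**The penalized objective.** Assume all these events from now on. By (2), $|\sqrt{X_j}-\sqrt{m_j}|\le s^j$, so
$$(N+1)s^{2a}\sqrt{m_{2a}}\le\pi_a\le(N+1)s^{2a}\big(\sqrt{m_{2a}}+2s^{2a}\big).\tag{4}$$
Since $m_{a+b}\le\sqrt{m_{2a}m_{2b}}$,
$$\Big|\sum_{a,b}p_ap_b(X_{a+b}-m_{a+b})\Big|\le\Big(\sum_a|p_a|s^am_{2a}^{1/4}\Big)^2\le\sum_a\pi_ap_a^2 .$$
Thus every polynomial $p(x)=\sum_{a\le N}p_ax^a$ satisfies
$$\|p(G)f\|_2^2\le R(p)\le\|p(G)f\|_2^2+2\sum_a\pi_ap_a^2.\tag{5}$$
Let $g$ be the image of $Du$ after both splits. Then $\|f-g\|_2\le\Delta\sqrt D/10$.

**Specific topics.** The $\ell_1$ distance from $g$ to the range of $G$ is at least $\Delta D$. There are at most $4D$ words, so the $\ell_2$ distance is at least $\Delta\sqrt D/2$. If $p_0=1$, then $p(G)f-f$ lies in the range of $G$. Hence $R(p)\ge(1/2-1/10)^2\Delta^2D>\Delta^2D/10$.

**Shared topics.** Put $\tau:=\beta\Delta^2n/(100D)\le1$. It suffices to find $p$ of degree at most $N$, with $p(0)=1$, such that
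$$|p(x)|\le1\ \text{ and }\ xp(x)^2\le\tau\ \text{ on the spectrum of }G,\qquad\sum_a\pi_ap_a^2\le\Delta^2D/40.\tag{6}$$
To see this, note that $G\succeq n\beta D^{-2}gg^\top$ implies
$$n\beta D^{-2}\|p(G)g\|_2^2\le\|p(G)\,G\,p(G)\|\le\tau .$$
So $\|p(G)g\|_2\le\Delta\sqrt D/10$ and $\|p(G)f\|_2\le\Delta\sqrt D/5$. Then (5) gives $R(p)\le0.09\,\Delta^2D$.

*Unrestricted rank.* Let $\zeta_i:=\sin^2(\pi i/(2N+1))$ and $p(x):=\prod_{i=1}^N(1-x/(\Lambda\zeta_i))$. We use the standard identities
$$p(\Lambda\sin^2\phi)=\frac{\sin((2N+1)\phi)}{(2N+1)\sin\phi},\qquad\prod_{i=1}^N\zeta_i=\frac{2N+1}{4^N}.$$
On $[0,\Lambda]$, the first gives $|p|\le1$ and $xp(x)^2\le\Lambda/(2N+1)^2\le10^4/\log D=\tau$ for large $D$. The second gives $\sum_a|p_a|s^{2a}=p(-200\Lambda)\le804^N$. Since $m_{2a}\le\Lambda^{2a}D$, (4) yields
$$\sum_a\pi_ap_a^2\le3(N+1)\sqrt D\;804^{2N}\le3(N+1)D^{0.84},$$
and (6) follows.

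*Finite rank.* Let $p(x):=\prod_i(1-x/\lambda_i)$, where $\lambda_i$ runs over the eigenvalues of $G$ that are at least $\tau$. There are at most $r$ of them, and the spectral requirements in (6) hold. If there are none, the penalty is $\pi_0=O(\sqrt D)$ and we are done.

Otherwise put $\lambda:=\min\{1,\|G\|\}\in[\tau,1]$. Combining (3) with $m_j\le\|G\|^{j-1}m_1\le\|G\|^{j-1}n$ gives $m_j\le C_rn\lambda^{j-1}$. We have $|p_a|\le2^r\tau^{-a}$ for every $a$. Because $\|G\|$ is a root of $p$, we also have $|p_r|\le\tau^{1-r}/\lambda$. As $\tau^2\le\lambda\le1$, these bounds give
$$p_a^2\,\lambda^{a-1/2}\le4^r\tau^{2-2r}\lambda^{r-5/2}\qquad(1\le a\le r).$$
By (4),
$$\sum_a\pi_ap_a^2\le C_r\Big(\sqrt D+\tau^{-2r}+\sqrt{(n/\tau)\,\tau^{5-4r}\lambda^{2r-5}}\Big).$$
Using $\lambda\le1$ when $r\ge3$, and $\lambda\ge\tau$ when $r\le2$, we get $\tau^{5-4r}\lambda^{2r-5}\le\tau^{-\kappa_r}$. Also $\tau^{-2r}\le\tau^{-\kappa_r}$ and $n/\tau=100D/(\beta\Delta^2)$. Finally,
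$$\tau^{-\kappa_r}=\big(100/(C_0\beta\Delta^2)\big)^{\kappa_r}D,$$
so (6) holds when $C_0$ and $D$ are large. □

## B Proof of Theorem 1

We use the following result [2, Theorem 5.1]. Let $T=\sum_{t=1}^K\lambda_tv_t^{\otimes3}$, where the $v_t$ form an orthonormal basis of $\mathbb R^K$ and $\lambda_t>0$. Suppose that a symmetric tensor within operator norm $e\le c\min_t\lambda_t/K$ of $T$ is given, where $c$ is a universal constant. With probability $1-\eta$, the robust tensor power method returns in polynomial time pairs that satisfy, after reordering, $|\hat\lambda_t-\lambda_t|\le5e$ and $\|\hat v_t-v_t\|_2\le8e/\lambda_t$.

The reduction to this result is standard, and we include it for completeness. Let $\hat M_2,\hat M_3$ be the symmetrized empirical moments from $n_{\mathsf f}$ foreground documents. By McDiarmid's inequality, with probability $1-\eta$ their Frobenius errors are at most $\xi=O(\sqrt{\log(1/\eta)/n_{\mathsf f}})$. The stated sample size makes $\xi\sigma^{-3/2}$ at most a small multiple of $\min\{1/K,\varepsilon/\sqrt D\}$.

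Let $V\Sigma V^\top$ be the rank-$K$ truncation of $\hat M_2$, and put $H:=V\Sigma^{-1/2}$, so $\|H\|^2\le2/\sigma$. The matrix $Y$ with columns $\sqrt{w_t}H^\top\mu_t$ has $\|YY^\top-I\|=O(\xi/\sigma)$. Let $v_t$ be the orthonormal columns of $(YY^\top)^{-1/2}Y$. Since $\sigma\le w_t\le1$, the tensor $\hat M_3(H,H,H)$ is within $e=O(\xi\sigma^{-3/2})$ of $\sum_tw_t^{-1/2}v_t^{\otimes3}$. The quoted result gives
$$|\hat\lambda_t^{-2}-w_t|=O(e),\qquad\|\hat\lambda_t\hat v_t-H^\top\mu_t\|_2=O(e).$$
Put $\hat w_t:=\hat\lambda_t^{-2}$, and let $\hat\mu_t$ be the Euclidean projection of $V\Sigma^{1/2}\hat\lambda_t\hat v_t$ onto the simplex. We have $\|\Sigma\|\le1$, and the Davis–Kahan theorem gives $\|(I-VV^\top)\mu_t\|_2=O(\xi/\sigma)$. Hence $\|\hat\mu_t-\mu_t\|_2\le\varepsilon/\sqrt D$ and $|\hat w_t-w_t|\le\varepsilon$.

These estimates have the required $\ell_1$ accuracy, are independent of the background sample, and satisfy the hypothesis of Proposition 2. A run that exhausts its block of $4n$ documents may answer arbitrarily. By Hoeffding's inequality and a union bound, all $K$ majority votes are correct with probability $1-\eta$. Replacing $\eta$ by $\eta/3$ completes the proof. □

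## C Proof of Theorem 2(a)

Both lower bounds compare two experiments. Each experiment draws a foreground topic $u$ and a background, and then a Poisson number of independent background documents. A topic of *rate* $\lambda$ produces $\mathrm{Poi}(\lambda)$ documents, and all documents are shuffled. The mixture weights are thus proportional to the rates.

Suppose that, with probability at least $0.95$ in each experiment, the instance is admissible and at least $n'$ documents are drawn, with $u$ shared in experiment $0$ and specific in experiment $1$. A successful procedure using $n'$ documents then answers "shared" with probability above $0.63$ in experiment $0$ and below $0.37$ in experiment $1$. It therefore suffices to bound the total variation distance between the observations by $0.1$.

For part (a), let $u$ be uniform on $D$ words. We add one further word for padding, which affects only constants.

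**Extrapolation in the support size.** A *$k$-sparse topic* is the empirical distribution of $k$ independent draws from $u$. Let $\Pi_{k,m}$ be the joint law of $m$ documents from one random $k$-sparse topic. The $L$ positions of a document select among the $k$ draws, and they induce a given partition with $i$ blocks with probability $k(k-1)\cdots(k-i+1)/k^L$. So $\Pi_{k,1}$ is a polynomial in $1/k$ of degree less than $L$, with constant term $u^{\otimes L}$.

For an integer $R\ge2$, put $k_l:=R^l$ and $b_l:=\prod_{l'\ne l}k_l/(k_l-k_{l'})$ for $1\le l\le L$. Lagrange interpolation gives
$$\sum_lb_l\Pi_{k_l,1}=u^{\otimes L},\qquad\sum_lb_l=1.\tag{7}$$
As $R\to\infty$, $b_L\to1$ and the other $b_l$ tend to zero. Fix $R$ so that $\sum_l|b_l|\le1.001$.

**Extrapolation in the rate.** Let $N:=\lceil\log D\rceil$, and define $\alpha>0$ by $\cosh\alpha=1.001$. Put
$$\lambda_+:=N/50,\qquad\lambda_-:=\lambda_+\tanh^2(\alpha/(2N))=\Omega(1/\log D).$$
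Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the Chebyshev polynomial $T_N$, transported to $[\lambda_-,\lambda_+]$. Let $a_i$ be the value at zero of the $i$-th Lagrange basis polynomial. Then $\sum_ia_ip(\lambda_i)=p(0)$ whenever $\deg p\le N$. The $a_i$ alternate in sign, so
$$\sum_i|a_i|=T_N\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)=\cosh\alpha=1.001.$$

**The experiments.** Put $n:=cD/\log D$ with $c$ small. For each pair $(i,l)$, draw $\mathrm{Poi}(n|a_ib_l|/\lambda_i)$ independent $k_l$-sparse topics, each with rate $\lambda_i$. Experiment $1$ uses the pairs with $a_ib_l>0$. Experiment $0$ uses the pairs with $a_ib_l<0$, together with $u$ at rate $n$. Both include the point mass on the padding word at rate $n/(4\beta)$. Both therefore produce at least $n'=n/(8\beta)$ documents with probability $1-o(1)$.

**Admissibility.** The expected number of sparse topics is $O(cD)$, so with probability $0.99$ there are at most $c'D$ of them, where $c'=O(c)$. Write $k:=k_L$, and take $c$ so small that $kc'\le1-\Delta$. The sparse topics then miss at least $\Delta D$ words, so $u$ is at $\ell_1$ distance at least $\Delta$ from the span of the other topics.

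If $m$ sparse topics form a minimal linearly dependent set, every word among their draws occurs at least twice. Then at least $m$ of these draws repeat an earlier draw. The probability that such a set exists is at most
$$\sum_{1\le m\le c'D}(ec'D/m)^m\,2^{km}(km/D)^m\le0.01$$
for small $c$. So all topics are linearly independent.

In experiment $0$, the sparse topics have expected total rate at most $n(1.001^2-1)/2<n/200$. With probability $0.99$ their total rate is at most $n/2$. The weight of $u$ is then at least $(3/2+1/(4\beta))^{-1}\ge\beta$.

**Indistinguishability.** The padding documents have the same law in both experiments and can be ignored. Group together the documents from each sparse topic, and put each document from $u$ in a group of its own. The nonempty groups form a Poisson process from which the corpus can be generated.

Let $\varphi_m(\lambda):=e^{-\lambda}\lambda^{m-1}/m!$. By (7), the two intensity measures on groups of size $m\ge1$ differ by
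$$n\Big(\sum_ia_i\varphi_m(\lambda_i)-\varphi_m(0)\Big)\sum_lb_l\Pi_{k_l,m}.$$
Taylor terms of degree at most $N$ cancel. The absolute values of the coefficients of $\lambda^d$ in the $\varphi_m$ sum, over $m$, to at most $2^d/d!$. The difference of the intensities therefore has total mass at most
$$2n\sum_{d>N}(2\lambda_+)^d/d!\le2n\sum_{d>N}e^{-2d}=o(1).$$
This also bounds the total variation distance between the two Poisson processes. □

## D Proof of Proposition 3

For polynomials $\phi$ and $\psi$, define
$$\mathcal E\psi:=\int_0^\infty\psi(y)e^{-y}dy,\qquad(U\psi)(\theta):=\int_0^\infty\psi(\theta+y)e^{-y}dy,\qquad(I\phi)(y):=\int_0^y\phi(\theta)\,d\theta .$$
The map $U$ is a degree-preserving bijection, and Fubini's theorem gives
$$\mathcal E[\phi\cdot U\psi]=\mathcal E[\psi\cdot I\phi].\tag{8}$$
We use two classical quadrature rules for $\mathcal E$, both with positive weights [14]. The $m$-point Gauss rule has positive nodes and is exact through degree $2m-1$. The $m$-point Radau rule has a node at zero and is exact through degree $2m-2$.

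**Construction.** In pattern $i\in\{0,1\}$, let $\rho$ be the Gauss rule with $\ell+i$ nodes. Let $(\theta_t,w_t)_{t\le\ell}$ be the Radau rule with $\theta_1=0$ if $i=0$, and the Gauss rule if $i=1$. Polynomials of degree less than $\ell+i$ represent each function on the nodes of $\rho$ exactly once. We may therefore define $W_t$ by
$$\mathbb E_\rho[W_t\psi]=(U\psi)(\theta_t)\qquad(\deg\psi<\ell+i).\tag{9}$$
Taking $\psi=1$ shows that $\mathbb E_\rho W_t=1$. For now, $W_t$ may take negative values.

The constant function $1$ corresponds in (9) to the point $\theta=0$, because $\mathbb E_\rho\psi=\mathcal E\psi=(U\psi)(0)$. Evaluations at $\ell+i$ distinct points are linearly independent on polynomials of degree less than $\ell+i$. This proves properties 1 and 2.

We also claim that, on the nodes of $\rho$,
$$\sum_tw_t\phi(\theta_t)W_t=I\phi\qquad(\deg\phi<\ell).\tag{10}$$
Pair both sides with any $\psi$ of degree less than $\ell+i$. By (9), the left side gives the rule $(\theta_t,w_t)$ applied to $\phi\cdot U\psi$, which has degree at most $2\ell-2+i$. The right side gives the rule $\rho$ applied to $\psi\cdot I\phi$, which has degree at most $2\ell-1+i$. Both rules are exact at these degrees, so (10) follows from (8).

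**Matching trees.** Let $F$ be a tree with at most $2\ell-1$ documents. Root it at a centroid for the document count, so that each branch at the root has at most $\ell-1$ documents.

Assign polynomials from the leaves upward. A word receives $\prod I\phi$, and a document receives $\prod U\psi$, where each product runs over the polynomials of its children. Empty products equal one. These polynomials do not depend on the pattern, and the degree at a vertex is at most the number of documents strictly below it.

Every non-root vertex thus carries a polynomial of degree less than $\ell$. By (9) and (10), the recursion performs exactly the expectations over the non-root vertices in $h_i(F)$. The root polynomial has degree at most $2\ell-1$ at a word, and at most $2\ell-2$ at a document. In either case, both patterns integrate it exactly as $\mathcal E$ does. Hence $h_0(F)=h_1(F)$. Property 3 follows because $h_i$ is multiplicative over components.

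**Positivity.** In both patterns, replace each $W_t$ by $1-\epsilon+\epsilon W_t$, with a common $\epsilon>0$ so small that all values lie in $[1/2,3/2]$. This preserves properties 1 and 2. The new $h_i(F)$ is a fixed linear combination of the old values on forests obtained by deleting edges from $F$, so property 3 is preserved as well. □

## E Proof of Theorem 2(b)

Put $\delta:=D^{-1/\kappa_r}$ and $z:=D/2$, and let $c>0$ be small. Below, $C$ and all implied constants depend only on $r$ and $L$.

If $r\le2$, use the patterns of Proposition 3 with $\ell=r$, so that $\kappa_r=2\ell$. If $r\ge3$, use $\ell=r-1$, so that $\kappa_r=4\ell-1$, and add a masking topic. To do this, append to each type an independent bit $\chi$ with mean $\delta$, and set $W_0:=\chi/\delta$ and $w_0:=1$. We continue to write $\rho$ for the law of the type. In both cases, every type has $\rho(\omega)=\Omega(\delta)$.

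A *configuration* consists of words $1,\dots,V$ with types $\omega_1,\dots,\omega_V$, and a sequence of $m$ documents in $[V]^L$. Here $V,m\ge0$ are arbitrary. For pattern $i$, give the configuration the weight
$$\frac{z^V}{V!\,m!}\prod_{x=1}^V\rho(\omega_x)\prod_{\text{documents }(x_1,\dots,x_L)}\Big(c\delta z^{1-L}\sum_tw_t\prod_{l=1}^LW_t(\omega_{x_l})\Big).\tag{11}$$
Call it *balanced* if each type $\omega$ occurs between $z\rho(\omega)/2$ and $2z\rho(\omega)$ times. Let $P_i$ be the normalized restriction of (11) to balanced configurations. Let $\tilde P_i$ be its normalized restriction to configurations whose document–word multigraph is a forest. We show that $P_i$ is an admissible experiment, that it is close to $\tilde P_i$, and that $\tilde P_0$ and $\tilde P_1$ are close once the types are hidden.

**The balanced law.** Under $P_i$ we have $V\le D$. Let $u$ be uniform on $[V]$. Given the types, the documents form a Poisson sample from the $r$ topics
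$$\mu_t(x):=W_t(\omega_x)/Z_t,\qquad Z_t:=\sum_{x\le V}W_t(\omega_x)\in[z/2,2z],$$
with rates $c\delta zw_t(Z_t/z)^L$. With probability $1-o(1)$, there are at least $2^{-L-1}c\delta z=\Omega(c\,n_r(D))$ documents.

In pattern $0$, $u=\mu_1$ has weight at least $4^{-L}w_1/2$. In pattern $1$, consider only the words outside the support of the mask. They show that the $\ell_1$ distance from $u$ to the background span is at least
$$\frac{1-\delta}{4}\,\min_{a\in\mathbb R^\ell}\mathbb E_\rho\Big|1-\sum_{t=1}^\ell a_tW_t\Big|,$$
which is bounded away from zero by Proposition 3. The same restriction shows, in both patterns, that the topics are linearly independent. So the instances are admissible, with margins depending only on $r$ and $L$.

Given the types, the expected number of ordered pairs of distinct positions in a common document that hold the words $(x,y)$ is
$$\Gamma_{xy}=L(L-1)\,c\delta z^{1-L}\sum_tw_tZ_t^{L-2}W_t(\omega_x)W_t(\omega_y).$$
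The matrix $\Gamma$ is positive semidefinite, and $\operatorname{tr}\Gamma=O(c)$ because $\delta W_t\le3/2$. The expected number of cycles through $j\ge1$ documents is at most $\operatorname{tr}\Gamma^j\le(\operatorname{tr}\Gamma)^j$, where $j=1$ covers repeated words. Thus
$$P_i(\text{not a forest})=O(c).\tag{12}$$

**The forest law.** Consider trees up to isomorphisms that preserve the position of each word within each document. Summing (11) over relabelings shows that a forest with $N_F$ copies of each tree $F$ has total weight $\prod_Fa_i(F)^{N_F}/N_F!$, where $a_i(F)$ is the total weight of configurations isomorphic to $F$. This holds whether or not types are recorded. Provided that $\sum_Fa_i(F)$ is finite, the component counts under $\tilde P_i$ are therefore independent Poisson variables with means $a_i(F)$.

An isolated word of type $\omega$ has mean $z\rho(\omega)$. A tree $F$ with $j\ge1$ documents has $1+(L-1)j$ words. Summing over its types gives $a_i(F)=zc^jq_i(F)/|\mathrm{Aut}\,F|$, where
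$$q_i(F)=\begin{cases}\delta^jh_i(F),&r\le2,\\[2pt]\sum_S\delta^{|S|+\mathrm{cc}(F\setminus S)}h_i(S),&r\ge3.\end{cases}\tag{13}$$
Here $S$ ranges over sets of documents of $F$, namely those not assigned to the mask. A set of documents is identified with the forest it spans, and $\mathrm{cc}$ counts components. To check the second line, note that each mask document contributes $\delta^{1-L}$. These documents cover $(L-1)(j-|S|)+\mathrm{cc}(F\setminus S)$ words, each of which has $\chi=1$ with probability $\delta$.

There are at most $(4L)^{Lj}$ trees with $j$ documents, by counting plane trees and their position labels. By (13), $q_i(F)\le C^j\delta$. Hence
$$\sum_{F\text{ with }j\text{ documents}}a_i(F)\le z\delta(Cc)^j,$$
and the sum of all means is finite for small $c$. The same bound shows that the expected number of non-isolated words is $O(cz\delta)$. Except with probability $O(c)$, their number is at most $\min_\omega z\rho(\omega)/2$. The isolated words of type $\omega$ number between $z\rho(\omega)/2$ and $3z\rho(\omega)/2$ with probability $1-o(1)$. Thus
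$$\tilde P_i(\text{not balanced})=O(c)+o(1).\tag{14}$$
The laws $P_i$ and $\tilde P_i$ coincide when conditioned on balanced forests. By (12) and (14), their total variation distance is $O(c)+o(1)$.

**Comparing the patterns.** Now hide the types. Under either $\tilde P_i$, the observation is uniform on its isomorphism class given the component counts, so it suffices to compare those counts. By the Hellinger bound for independent Poisson variables, the squared total variation distance is at most
$$\mathcal H:=\sum_F\Big(\sqrt{a_0(F)}-\sqrt{a_1(F)}\Big)^2 .$$
Isolated words have mean $z$ in both patterns and contribute nothing.

If $r\le2$, Proposition 3 shows that only trees with at least $2\ell$ documents contribute. Therefore
$$\mathcal H\le\sum_F|a_0(F)-a_1(F)|\le z\delta^{2\ell}\sum_{j\ge1}(Cc)^j=O(c).$$

If $r\ge3$, the terms of (13) with $|S|<2\ell$ agree in the two patterns, so $|q_0(F)-q_1(F)|\le C^j\delta^{2\ell}$. The term $S=\emptyset$ gives $q_0(F)\ge\delta$. Therefore
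$$\mathcal H\le\sum_F\frac{(a_0(F)-a_1(F))^2}{a_0(F)}\le z\delta^{4\ell-1}\sum_{j\ge1}(Cc)^j=O(c).$$

The observations under $P_0$ and $P_1$, which include $V$ and hence $u$, are within total variation distance $O(\sqrt c)+o(1)$. This is below $0.1$ for small $c$ and large $D$, and the reduction at the start of Appendix C completes the proof. □
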